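# Constant-Round Local Optimization of Multi-Qubit Clifford+T Circuits, and a Dichotomy for Finite Gate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum circuit is locally optimal if an oracle optimizer cannot shorten any segment of at most $\Omega$ consecutive gates. The POPQC algorithm of Liu, Arora, Xu and Acar reaches local optimality in rounds, whose number can be linear in the circuit size $n$. We ask whether this property, which is checked by looking at a bounded number of gates at a time, can also be reached that way.

For Clifford+T circuits on two or more qubits, it can, for every oracle. We give a deterministic algorithm that returns an equivalent, locally optimal circuit, no larger than the input, in $O(\Omega^4\lg\Omega)$ rounds. For constant $\Omega$, it has $O(n)$ work and $O(\lg n)$ span in the worst case. The same holds for the gate set $\{\mathsf H,\mathsf X,\mathsf{CNOT},\mathsf{RZ}\}$, with exact real angles, on at least $(3+o(1))\lg\Omega$ qubits. The algorithm stops cascades of optimizations by inserting identity circuits, so its output can be larger than that of POPQC.

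We also settle the question for every finite, inverse-closed gate set with at least two inequivalent gates. Local optimality can be reached within a bounded radius, for all $\Omega$ and all oracles, if and only if the group generated by the gates is not hyperbolic.

## 1 Introduction

Useful quantum computations are expected to need millions of gates, and every gate costs time and adds noise. The best circuit optimizers, however, are practical only on small inputs.

Arora et al. [1] addressed this mismatch by applying an existing optimizer, the *oracle*, to short segments until none can be improved. Liu et al. [2] made the approach parallel. For a constant segment size $\Omega$, their algorithm POPQC has $O(n\lg n)$ work and $O(r\lg n)$ span, where $r$ is the number of rounds. Each optimization can expose another next to it, and POPQC follows such a cascade to its end. On a circuit followed by its inverse, this can take a linear number of rounds.

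The guarantee of local optimality does not require following cascades. It constrains only short segments of the output. Must information then travel across the circuit at all?

In this paper, we show that the answer depends on the geometry of the gate set. For Clifford+T on one qubit, it must. On two or more qubits, every cascade can be stopped by an *insulator*, an identity circuit whose short segments are all optimal. Two difficulties arise. A cascade could consume the insulator, and insulators add gates. We show that one member of a small explicit family always withstands the cascade. We then keep an insulator only where the gates removed nearby pay for it.

Our contributions are the following.

- **A constant-round algorithm** (Theorems 8 and 11). For Clifford+T on $q\ge2$ qubits and any oracle, we reach local optimality in $O(\Omega^4\lg\Omega)$ rounds without increasing the size. The bound is independent of $n$ and $q$. It also holds for the gate set of [2], with exact angles, when $q\ge 3\lg\Omega+\lg\lg\Omega+O(1)$.
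- **Bounded repair** (Corollary 12). For the same gate sets, an edit to one input gate changes only $O(\Omega^4\lg\Omega)$ output gates.
- **Lower bounds** (Section 7.1). Clifford+T needs the second qubit, and the gate set of [2] needs logarithmically many. An algorithm that only substitutes oracle answers can need linearly many rounds.
- **A dichotomy** (Theorem 17). For a finite, inverse-closed gate set with two inequivalent gates, the radius of dependence can be made constant for every $\Omega$, unless the generated group is hyperbolic. In that case it is at least $n/2$, for large $\Omega$, even $n$ and an exact oracle.

These results concern the guarantee proved in [2], for circuits given as gate sequences. We do not claim to match the gate count that POPQC reaches at convergence.

## 2 Background

### 2.1 Gates and Circuits

A **gate set** $\Gamma$ is a set of unitaries on $q$ qubits that is closed under inverses. A circuit $C$ is a sequence of $|C|$ gates, and $C^{-1}$ lists their inverses in reverse order. Circuits are **equivalent** if they implement the same unitary up to a global phase. The equivalence classes form a group $G(\Gamma)$.

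Let $\|C\|$ be the least size of a circuit equivalent to $C$. We call $C$ **minimal** if $|C|=\|C\|$. Segments and inverses of minimal circuits are minimal.

A circuit with $k$ gates has $k+1$ **points**: its two ends and the gaps between gates. We identify a point with the prefix ending there, and put $d(p,p')=\|p^{-1}p'\|$. This is distance in the Cayley graph of $G(\Gamma)$, so it also applies to points of different circuits.

We consider two gate sets in detail, with each gate available on any choice of qubits:
$$\Gamma_T=\{\mathsf H,\mathsf X,\mathsf S^{\pm1},\mathsf{CNOT},\mathsf T^{\pm1}\},\qquad \Gamma_{RZ}=\{\mathsf H,\mathsf X,\mathsf{CNOT}\}\cup\{\mathsf{RZ}(\theta):\theta\in\mathbb R\}.$$
Here $\mathsf{RZ}(\theta)=\mathrm{diag}(1,e^{i\theta})$. The **rotations** are $\mathsf T^{\pm1}$ in the first set and $\mathsf{RZ}(\theta)$ in the second.

### 2.2 Local Optimization

Fix $\Omega\ge2$. An **oracle** is any function that maps circuits over $\Gamma$ to equivalent circuits over $\Gamma$. It need not be well-behaved in the sense of [2]. An **exact** oracle always returns a minimal circuit.

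A **step** replaces a segment of at most $\Omega$ gates by the oracle's answer, provided that the answer is shorter. A **run** is a sequence of steps. A circuit is **locally optimal** if no step applies. This implies the condition in [2], which considers segments of exactly $\Omega$ gates.

A step **touches** all gates of the segment that it replaces. Gates that a run never touches are **survivors**.

**Lemma 1 (Survivors).** *Let $s$ be a locally optimal segment of $C$. After any run on $C$, the survivors of $s$ form a segment of both $s$ and the current circuit. If $s$ is a prefix (suffix) of $C$, they form a prefix (suffix) of both.*

*Proof.* By induction, the survivors form a locally optimal segment, so the next replaced segment is not contained in it. If the two meet, the replaced segment extends beyond one end of the survivors and removes gates from that end. ∎

### 2.3 Parallelism Model

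We measure work and span as in [2], with a parallel map and unit-cost operations on gates. Let $W$ and $S$ bound the work and span of an oracle call on at most $\Omega$ gates. A **round** is a batch of simultaneous oracle calls.

For a fixed oracle, an algorithm has **radius** $R$ if its output is a concatenation $Y_1\cdots Y_n$ of possibly empty circuits, where $Y_i$ depends only on $i$, $n$, and the input gates at positions within $R$ of $i$.

## 3 Insulators for Quantum Circuits

Let $L,M\ge2$ be powers of two with $L\ge2\lg M$. An **insulator family** consists of lists $\mathcal A$ and $\mathcal B$, each containing $M$ circuits of $L$ gates, and a circuit $I(b,a)=b\,z\,a$ for each $b\in\mathcal B$ and $a\in\mathcal A$. We require two properties.

- **(I1)** $I(b,a)$ is an identity circuit with at most $6L$ gates. All its segments of at most $L$ gates are minimal.
- **(I2)** Let $p,p'$ be prefixes of two different members of $\mathcal B$, or of the inverses of two different members of $\mathcal A$. Then $\|p^{-1}p'\|\ge\frac12\min(|p|,|p'|)-\lg M$.

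We certify both properties with an invariant $\Phi$ of the implemented unitary $U$.

For $\Gamma_T$, consider the matrix of conjugation by $U$ in the Pauli basis. Let $\Phi$ be the least $k\ge0$ such that $\sqrt2^{\,k}$ times this matrix has entries in $\mathbb Z[\sqrt2]$. Clifford gates give signed permutation matrices, and $\mathsf T^{\pm1}$ has $\Phi=1$.

For $\Gamma_{RZ}$, let $\Phi$ be the transcendence degree over $\mathbb Q$ of the field generated by the entries of $U\otimes\overline U$.

In both cases, $\Phi$ is at most the number of rotations in any circuit for $U$. It is unchanged when other gates are added at either end.

**Lemma 2 (Size Bound).** *Over $\Gamma_T$ or $\Gamma_{RZ}$, we have $\|C\|\ge\Phi(C)$ and $\|C\|\ge2\Phi(C)-q$.*

*Proof.* Take an equivalent circuit with $t$ rotations and $c$ other gates. Then $\Phi\le t$. Cut each wire at every $\mathsf H$ and every $\mathsf{CNOT}$ target, obtaining at most $q+c$ stretches. A rotation commutes with $\mathsf S^{\pm1}$ and with $\mathsf{CNOT}$ controls, and it passes $\mathsf X$ with its angle negated. The rotations of a stretch therefore merge into at most one, times a Clifford gate in the case of $\Gamma_T$. Hence $\Phi\le q+c$, and $2\Phi\le t+c+q$. ∎

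**Lemma 3 (Insulators for $\Gamma_T$).** *An insulator family exists over $\Gamma_T$ if $q\ge2$.*

*Proof.* Reduce $\sqrt2^{\,\Phi}$ times the Pauli-basis matrix modulo $\sqrt2$. The result is a nonzero matrix over $\mathbb F_2$, so $\Phi$ is additive under tensor products. We also use the following known fact [3, 4].

(∗) *Let $C_0,\dots,C_m$ be one-qubit Cliffords, where none of $C_1,\dots,C_{m-1}$ maps $Z$ to $\pm Z$. Then $C_0\mathsf T^{\pm1}C_1\cdots\mathsf T^{\pm1}C_m$ has $\Phi=m$.*

Indeed, $\sqrt2$ times the matrix of $\mathsf T^{\pm1}$ reduces to $vv^{\top}$, where $v=e_X+e_Y$. Each inner Clifford reduces to a permutation $\pi$ that moves $Z$, so $v^{\top}\pi v=1$. The product is therefore nonzero.

Consider the $M$ circuits
$$\mathsf T^{s_1}\,\mathsf H\;\mathsf T^{s_2}\,\mathsf H\cdots\mathsf T^{s_{L/2}}\,\mathsf H,$$
where the first $\lg M$ exponents range over $\pm1$ and the rest equal $1$. Let $\mathcal B$ contain these circuits on qubit 1, and let $\mathcal A$ contain their inverses on qubit 2. Put $I(b,a)=b\,a^{-1}b^{-1}a$, which is an identity circuit.

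For (I1), take a segment of at most $L$ gates. On each wire, it alternates between rotations and $\mathsf H$ gates. Add $\mathsf T$ gates at its two ends so that each of the $q$ wires carries an alternating sequence that begins and ends with a rotation. If the result has $t$ rotations, it has $2t-q$ gates, and $\Phi=t$ by (∗). It is minimal by Lemma 2, and hence so is the segment.

For (I2), we may assume that $|p|,|p'|>2\lg M$. Let the exponents first differ at index $i\le\lg M$. After the common prefix cancels, $p^{-1}p'$ has $\mathsf T^{-s_i}\mathsf T^{s_i'}=\mathsf S^{\pm1}$ in the middle. At least $(|p|+|p'|)/2-2i$ rotations remain. They are separated by $\mathsf H$ or $\mathsf H\mathsf S^{\pm1}\mathsf H$, so (∗) and Lemma 2 give the bound. ∎

**Lemma 4 (Insulators for $\Gamma_{RZ}$).** *An insulator family exists over $\Gamma_{RZ}$ if $q\ge1+\lg L$.*

*Proof.* A circuit of $\mathsf{CNOT}$s and rotations maps $|y\rangle$ to $e^{iP(y)}|Ay\rangle$. Here $A$ is linear over $\mathbb F_2$, and $P=\sum_{k=1}^m\theta_kf_k$ for nonzero parity functions $f_k$ with values in $\{0,1\}$.

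(∗∗) *If the $f_k$ are distinct, and the $\theta_k$ are algebraic and linearly independent over $\mathbb Q$, then $\Phi=m$.*

Indeed, distinct nonzero parities are linearly independent over $\mathbb Q$. Each $\theta_k$ is thus a rational combination of values of $P$, so $e^{i\theta_k}$ is algebraic over the field that defines $\Phi$. These $m$ numbers are algebraically independent by the Lindemann–Weierstrass theorem.

Choose a target qubit and $\lg L$ control qubits. Let $c_1,\dots,c_L$ be the bits flipped by a cyclic Gray code on the controls. For $\theta\in\mathbb R^L$, put
$$x(\theta)=\mathsf{RZ}(\theta_1)\,\mathsf{CNOT}_{c_1}\cdots\mathsf{RZ}(\theta_L)\,\mathsf{CNOT}_{c_L},$$
where all gates act on the target and subscripts name controls. This circuit is diagonal, and $x(\theta)x(\varphi)$ is equivalent to $x(\theta+\varphi)$.

Fix $M$ vectors whose $ML$ entries are square roots of distinct primes. Let $\mathcal B$ contain the first halves of their circuits, and $\mathcal A$ the second halves. If $b$ comes from $\theta$ and $a$ from $\varphi$, put
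$$I(b,a)=x(\theta)\,x(-\theta-\varphi)\,x(\varphi).$$

A segment of at most $L$ gates covers at most half of the Gray cycle. Its target carries distinct parities, and its angles have distinct indices, so they are linearly independent. Add rotations at its ends, using square roots of new primes, so that the target wire begins and ends with a rotation and every other wire has one. With $t$ rotations, the result has $2t-q$ gates and $\Phi=t$. Lemma 2 gives (I1).

For (I2), both prefixes visit distinct parities in the same order, and they use disjoint sets of primes. Up to $\mathsf{CNOT}$s at its ends, $p^{-1}p'$ is diagonal, with phase function the difference of theirs. By (∗∗), it has $\Phi\ge\lfloor\min(|p|,|p'|)/2\rfloor$. ∎

## 4 Algorithm

The algorithm takes a parameter $0<\varepsilon\le1$, the share of its savings that it may spend on insulators. The bounds in the introduction use $\varepsilon=1$. Let $L$ be the least power of two satisfying
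$$L\ge10\,\Omega\rho,\qquad\text{where}\quad B=\lceil14\,\Omega L/\varepsilon\rceil,\quad N=4B,\quad \rho=\lceil\Omega^2\ln N\rceil.$$
Let $M$ be the least power of two with $M\ge4N$. Then $\lg M\le\rho$, and
$$L=O\big(\Omega^3\lg(\Omega/\varepsilon)\big),\qquad B=O\big(\varepsilon^{-1}\Omega^4\lg(\Omega/\varepsilon)\big).$$
Fix an insulator family with these values of $L$ and $M$.

The function **reduce** calls the oracle on all segments of at most $\Omega$ gates, applies the first available step, and repeats until none remains. A pair $(a,b)$ **holds** for a circuit $V$ if reduce$(aVb)$ touches neither the first $\Omega$ gates of $a$ nor the last $\Omega$ gates of $b$.

**Algorithm 1: INSULATE**

```
def INSULATE(oracle, C, Ω, ε):
    if |C| < B: return reduce(C)
    cut C into blocks E_1, ..., E_m of between B and 2B gates

    // Phase 1: optimize the blocks
    parmap i in 1..m:
        U_i ← reduce(E_i)
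        split U_i into halves U_i⁻ U_i⁺

    // Phase 2: put an insulator in the middle of every block
    parmap i in 0..m:
        V_i ← U_i⁺ U_{i+1}⁻
        parmap (a, b) in 𝒜 × ℬ: reduce(a V_i b)
        (a_i, b_i) ← the first pair that holds for V_i
        P_i ← the result for that pair
    Y ← P_0 z_1 P_1 ... z_m P_m, where I(b_{i-1}, a_i) = b_{i-1} z_i a_i

    // Phase 3: withdraw the insulators of quiet blocks
    parmap quiet blocks i:
        s, s' ← the survivors of U_i⁻ and of U_i⁺
        replace the part of Y between s and s'
            by the part of U_i between s and s'
    return Y
```

At the ends, $U_0^+$, $U_{m+1}^-$, $a_0$ and $b_m$ are empty and impose no condition. Block $i$ is **quiet** if each half of $U_i$ has at least $\Omega$ survivors in the chosen runs of Phase 2. Otherwise it is **loud**.

An insulator can itself trigger a cascade, so inserting insulators on demand could start a chain reaction. Phase 2 avoids this by trying them everywhere at once.

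## 5 Efficiency Analysis

We must show that some pair always holds. The first lemma says that a run stays logarithmically close to the circuit it starts from. Its counting argument is adapted from the theory of length-reducing rewriting [5, 6].

**Lemma 5 (Origins).** *Over any gate set, let $C$ have at most $N$ points, and let $\rho=\lceil\Omega^2\ln N\rceil$. Give each gate of $C$ a weight of at least $1$, and each gate created by a step the weight $1+1/\Omega$. Along a run, while the circuit is nonempty, each current point $p$ can be assigned a point $o(p)$ of $C$, its origin, as follows.*

1. *Origins are nondecreasing from left to right. The ends of the circuit have the corresponding ends of $C$ as origins.*
2. *Initially $o(p)=p$. A step affects only the origins of the at most $\Omega+1$ points of the replaced segment.*
3. *$d(p,o(p))\le\rho$. In particular, the origins of adjacent points are within distance $2\rho+1$.*
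4. *The total weight before $p$ exceeds the weight before $o(p)$ in $C$ by at most $\rho$. The same holds for the weight after $p$.*

*Proof.* Give each point a level, initially $0$. Suppose that a step replaces $k$ gates by $k'<k$ gates.

If $k'\ge1$, the two endpoints keep their origins and levels. If $k'=0$, they merge. The merged point keeps the data of the left endpoint, or of the right endpoint when that is the end of the circuit. If $k'\ge2$, choose an old interior point $p^*$ of least level. Each new interior point gets the origin of $p^*$ and a level one higher. This gives properties 1 and 2.

Put $\gamma=\Omega/(\Omega-1)$. Since $(k'-1)\gamma\le k-1$, the sum of $\gamma^{\mathrm{level}(p)}$ over all points never increases. Every level is therefore at most $\ln N/\ln\gamma\le\Omega\ln N$.

It remains to prove properties 3 and 4 with $\Omega\cdot\mathrm{level}(p)$ in place of $\rho$. The new segment has weight at most $(k-1)(1+1/\Omega)\le k$. Hence the weight on either side of a retained point does not increase. On either side of a new point, the weight is at most $\Omega$ more than it was for $p^*$. Finally, a new point and $p^*$ lie on a closed path of length $k+k'<2\Omega$ in the Cayley graph, so their distance is at most $\Omega$. ∎

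We now return to the parameters of Section 4. A point of a circuit $b$ is **deep** if at least $12\rho$ gates of $b$ precede it.

**Lemma 6 (Stopping a Cascade).** *Let $Vb$ have at most $N$ points, where $b$ is minimal and $|b|=L$. Suppose that no deep point of $b$ is within distance $2\rho+1$ of a point of $V$. Then no run on $Vb$ touches the last $\Omega$ gates of $b$.*

*Proof.* Apply Lemma 5 with weight $1$ on the gates of $b$ and $1+1/\Omega$ on those of $V$. In a nonempty circuit of the run, let $p$ be the first point whose origin is not a point of $V$. Say that $o(p)$ lies $i$ gates into $b$. The point before $p$ has its origin in $V$, so $o(p)$ is not deep, and $i<12\rho$.

Suppose that $h$ gates follow $p$, of which $s$ are survivors of $b$. The minimality of $b$, together with properties 3 and 4, gives
$$h\ge L-i-\rho,\qquad h+\frac{h-s}{\Omega}\le L-i+\rho.$$
Thus $h-s\le2\Omega\rho$, and
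$$s\ge L-(2\Omega+13)\rho\ge3\rho>\Omega.$$
The next step cannot empty the circuit, so this bound holds throughout the run. By Lemma 1, the survivors form a suffix of $b$. ∎

**Lemma 7 (Some Pair Holds).** *If $|V|\le2B$, at least half of the pairs in $\mathcal A\times\mathcal B$ hold for $V$.*

*Proof.* Each circuit $aVb$ has at most $N$ points. Fix $a$. By (I2), deep points of different members of $\mathcal B$, each appended to $aV$, are at distance at least
$$6\rho-\lg M\ge5\rho>2(2\rho+1).$$
So each point of $aV$ is within $2\rho+1$ of a deep point of at most one member. By Lemma 6, the right end fails for at most $N\le M/4$ choices of $b$.

For the left end, apply the same argument to $b^{-1}V^{-1}a^{-1}$ with the oracle $s\mapsto\mathrm{oracle}(s^{-1})^{-1}$. Both arguments also apply when the opposite end is empty. ∎

**Theorem 8 (Rounds, Radius, Work and Span).** *Use $\Gamma_T$ with $q\ge2$, or $\Gamma_{RZ}$ with $q\ge1+\lg L$. For every oracle, INSULATE takes $O(B)$ rounds and has radius $O(B)$. Its work is $n\cdot\mathrm{poly}(\Omega/\varepsilon)\cdot W$, and its span is $O(\lg n)+\mathrm{poly}(\Omega/\varepsilon)\cdot S$.*

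*Proof.* Lemmas 3 and 4 supply the family, and Lemma 7 supplies the pairs. Phases 1 and 2 run reduce in parallel on circuits of $O(B)$ gates. Each such run takes $O(B)$ rounds of $O(B\Omega)$ calls, and there are $O(M^2)=O(B^2)$ runs per block. One prefix sum assembles the output.

The circuit $P_i$ depends only on blocks $i$ and $i+1$. The circuit $z_i$, and the action of Phase 3 on block $i$, depend only on blocks $i-1$, $i$ and $i+1$. This gives the radius. ∎

For constant $\Omega$ and $\varepsilon$, and hence constant oracle costs as in [2], the work is $O(n)$ and the span is $O(\lg n)$.

## 6 Local Optimality of INSULATE

We first check that the pieces fit together, and then that the remaining insulators are paid for.

**Lemma 9 (Correctness of Assembly).** *The output is equivalent to the input and is locally optimal.*

*Proof.* Insert $I(b_{i-1},a_i)$ in the middle of each $U_i$. The resulting circuit is equivalent to the input. The chosen runs of Phase 2 together form a run from it to $Y$.

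Each $P_i$ is locally optimal. Consider a segment of $Y$ with at most $\Omega$ gates that is not contained in one $P_i$. Because the chosen pairs hold, it lies within the last $\Omega$ gates of some $b_{i-1}$, followed by $z_i$ and the first $\Omega$ gates of $a_i$. It is minimal by (I1). Thus $Y$ is locally optimal after Phase 2.

Now let block $i$ be quiet. By Lemma 1, $s$ and $s'$ are segments of both $U_i$ and $Y$. Let $e$ be the part of $U_i$ between them. No step touches $s$ or $s'$, so the part of $Y$ between them is equivalent to $e$.

The circuit $ses'$ is a segment of $U_i$, so it is locally optimal. Since $|s|,|s'|\ge\Omega$, each output segment of at most $\Omega$ gates either lies in such a circuit $ses'$ or was already present after Phase 2. ∎

Let $\Delta_i=|E_i|-|U_i|$, and let $\Delta=\sum_i\Delta_i$ be the savings of Phase 1. If $n<B$, let $\Delta$ be the savings of reduce$(C)$.

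**Lemma 10 (Size of the Output).** *The output has at most $n-(1-\varepsilon)\Delta$ gates.*

*Proof.* Assume that $n\ge B$. Let $t_i$ count the gates of $U_i$ touched in Phase 2. A loud block has $t_i\ge|U_i|/2-\Omega$, and so
$$\Delta_i+\frac{t_i}{\Omega}\ \ge\ \frac{|E_i|}{2\Omega}-1\ \ge\ \frac{6L}{\varepsilon}.$$

Phase 3 discards the insulators of quiet blocks, along with the steps made between their segments $s$ and $s'$. The output is therefore obtained from $U_1\cdots U_m$ by inserting the insulators of loud blocks and performing the remaining steps. These include every step that touches a gate of a loud block. Each step touches at most $\Omega$ gates and saves at least one. The output size is thus at most
$$n-\Delta+\sum_{i\text{ loud}}\Big(6L-\frac{t_i}{\Omega}\Big)\ \le\ n-\Delta+\varepsilon\sum_{i\text{ loud}}\Delta_i.\qquad\blacksquare$$

The two lemmas give the guarantee.

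**Theorem 11 (Local Optimality of INSULATE).** *Under the assumptions of Theorem 8, INSULATE returns an equivalent, locally optimal circuit with at most $n-(1-\varepsilon)\Delta\le n$ gates.*

In particular, one can stop POPQC after any number of rounds and finish with INSULATE, without losing any of the reduction already obtained.

**Corollary 12 (Edits).** *Under the same assumptions, such an output can be maintained under insertions, deletions and replacements of input gates. Each edit takes $O(B)$ rounds and changes $O(B)$ output gates in the worst case.*

*Proof.* The proofs allow any partition into blocks of between $B$ and $2B$ gates. After an edit, at most one merge and one split restore this condition. By the dependencies in Theorem 8, only a constant number of neighboring blocks need recomputation. Circuits of $O(B)$ gates can be recomputed in full. ∎

## 7 Other Gate Sets and Lower Bounds

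A finitely generated group is **hyperbolic** if, for some $\delta$, each side of every geodesic triangle in its Cayley graph lies within $\delta$ of the other two. We use two published facts about finite gate sets $\Gamma$.

- **(H1)** [7, III.H.1.13–1.14]. Suppose that $G(\Gamma)$ is hyperbolic and $\Omega$ is large enough. If all segments of $C$ with at most $\Omega$ gates are minimal, then $|C|=O(\|C\|)$. In particular, such a circuit is an identity only if it is empty.
- **(H2)** [8, Proposition 5.1]. If $G(\Gamma)$ is not hyperbolic, there are identity circuits $\ell$ of arbitrarily large size $L$ whose points satisfy $d(\ell_i,\ell_j)\ge\frac1{18}\min(|i-j|,\,L-|i-j|)$.

### 7.1 Some Gate Sets Need Linear Radius

**Lemma 13 (Radius Bound).** *Suppose that $\Gamma$ has two inequivalent gates and that no nonempty identity circuit is locally optimal. For even $n$, any algorithm that returns equivalent, locally optimal circuits has radius at least $n/2$, even if it may increase the size.*

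*Proof.* Let $g,h$ be inequivalent gates, and let $C_0=(gg^{-1})^{n/2}$. Form $C_1$ by changing the first gate to $h$. Form $C_2$ by also changing the last gate to $h^{-1}$.

Both $C_0$ and $C_2$ are identities, so their outputs are empty. With radius below $n/2$, no position sees both ends. Each position of $C_1$ therefore sees what it sees in $C_0$ or in $C_2$, and outputs nothing. But $C_1$ is not an identity. ∎

By a union bound, the lemma also covers algorithms with shared randomness that succeed with probability above $2/3$.

**Lemma 14 (No Insulators).** *For an exact oracle, no nonempty identity circuit is locally optimal in the following cases:*

1. *$\Gamma$ is finite, $G(\Gamma)$ is hyperbolic, and $\Omega$ is large enough;*
2. *$\Gamma=\Gamma_T$, $q=1$, and $\Omega\ge25$;*
3. *$\Gamma=\Gamma_{RZ}$ and $\Omega\ge c\,4^q$, for an absolute constant $c$.*

*Proof.* Case 1 is (H1).

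In case 2, there are 24 Cliffords up to phase, so a locally optimal circuit has at most 23 consecutive Clifford gates. The Clifford between two successive rotations cannot map $Z$ to $\pm Z$, or the rotations would merge into at most one gate. By (∗), a locally optimal identity has no rotations. It then has at most 23 gates, so it is minimal and hence empty.

In case 3, every unitary has a circuit of $O(4^q)$ gates [9]. For suitable $c$, no segment of exactly $\Omega$ gates is minimal. A locally optimal circuit is then shorter than $\Omega$, and so is minimal. ∎

The next bound covers algorithms such as POPQC, whose segments can reach across gates deleted earlier.

**Lemma 15 (Round Bound).** *Let $x$ be minimal with $n/2$ gates. Suppose that each round replaces disjoint segments of at most $\kappa$ gates by equivalent circuits. Reducing $xx^{-1}$ to fewer than $\Omega$ gates takes at least $(n/2-\Omega)/\kappa$ rounds.*

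*Proof.* The greatest distance of a point from the start is initially $n/2$. It falls by at most $\kappa$ per round, because every point is within $\kappa$ of a retained point. ∎

Over $\Gamma_T$, take $x=(\mathsf T\mathsf H)^{n/4}$, which is minimal by the proof of Lemma 3. Let the oracle cancel adjacent inverse gates until none remain. Such cancellation has a unique final result, which here is empty. So, on any number of qubits, an algorithm that only substitutes oracle answers for segments of $O(\Omega)$ gates needs on the order of $n/\Omega$ rounds.

### 7.2 Non-Hyperbolic Finite Gate Sets Allow Constant Radius

For a general gate set, we have no explicit insulators. Instead, we show that a long cascade makes room for a loop from (H2), and that no run can remove this loop.

**Lemma 16 (Bounded Meld).** *Let $\Gamma$ be finite, let $G(\Gamma)$ be non-hyperbolic, and let the oracle be exact. For every $\Omega$, there is a $K$ with the following property. If $u$ and $v$ are minimal circuits of $K$ gates, then $uv$ is equivalent to a locally optimal circuit of at most $2K$ gates that begins with the first $\Omega$ gates of $u$ and ends with the last $\Omega$ gates of $v$.*

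*Proof.* Take a loop $\ell$ of size $L$ from (H2), and put
$$K=6\Omega L,\qquad \rho=\lceil\Omega^2\ln(2K+1)\rceil,\qquad \lambda=54\rho,$$
$$w=(\Omega+1)\lambda,\qquad F=w+11\rho,\qquad D=\lfloor L/80\rfloor.$$
Since $F=O(\lg L)$ for fixed $\Omega$, we can choose $L$ so that $D>36F$. We apply Lemma 5 with unit weights on the initial gates.

Run reduce on $uv$. If it stops within $4L$ steps, it touches at most $4\Omega L$ gates, and Lemma 1 finishes the proof. Assume that it continues longer.

*Step 1: the two sides stay close.* Let $u_j$ and $v_j$ be the points $j$ gates before and after the junction of $uv$. We claim that
$$d(u_j,v_j)\le8\rho\qquad\text{for }0\le j\le2L.\tag{1}$$

Stop the run when its savings $\sigma$ first reach $2j$, so that $2j\le\sigma\le2j+\Omega$. There are adjacent points $p,p'$ with origins $u_\alpha$ and $v_\beta$. These origins are within $2\rho+1$ of each other. Comparing their distances from the junction gives $|\alpha-\beta|\le2\rho+1$.

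By minimality and Lemma 5, the number of gates before $p$ is within $\rho$ of $K-\alpha$. The number after $p'$ is within $\rho$ of $K-\beta$. Hence $|\alpha+\beta-\sigma|\le2\rho+1$. Both $\alpha$ and $\beta$ are thus within $2\rho+1+\Omega/2$ of $j$, and $d(u_j,v_j)\le3(2\rho+1)+\Omega\le8\rho$.

*Step 2: insert the loop.* Let $u'$ be the part of $u$ before $u_L$, and $v'$ the part of $v$ after $v_L$. Let $c$ be a minimal circuit leading from $u_L$ to $v_L$. The circuit
$$C=u'\,\ell\,c\,v'$$
is equivalent to $uv$. By (1), it has at most $2K-L+8\rho\le2K$ gates. In it, $\ell_0=u_L$.

*Step 3: an arc of the loop is isolated.* The distance $d(\ell_0,\ell_i)$ changes by at most one with each increment of $i$. It is zero at both ends and at least $2D$ at $i=\lfloor L/2\rfloor$. So it equals $D$ at some indices $i<\lfloor L/2\rfloor<i'$. Both arcs between these indices have at least $2D$ gates, and (H2) gives $d(\ell_i,\ell_{i'})\ge D/9>4F$.

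If $\ell_i$ is within $F$ of a point $u_j$ of $u'$, then $|j-L-D|\le F$, so $\ell_i$ is within $2F$ of $u_{L+D}$. The same holds for $\ell_{i'}$. Hence one of the two, say $\ell_k$, is farther than $F$ from every point of $u'$.

The points of $c$, and the points $v_j$ with $L\le j\le2L$, are within $8\rho$ of $u'$. For $j>2L$, we have $d(v_j,\ell_k)>L-8\rho-D>F$. Thus $\ell_k$ is farther than $w+3\rho$ from every point of $u'$, $c$ and $v'$.

Let $A=\{\ell_i:|i-k|\le w\}$. Since $D\le k\le L-D$, its indices are more than $\lambda$ from both ends of $\ell$. By (H2), we conclude:

(2) *Any point of $C$ within distance $3\rho$ of some $\ell_i\in A$ is a point $\ell_j$ with $|i-j|\le\lambda$.*

*Step 4: the arc persists.* Run reduce on $C$. We claim that some point always has its origin in $A$. This holds initially. Whenever it holds, move left and right from that point. By (2), the origins move at most $\lambda$ indices at a time until they leave $A$. They must leave on both sides, by property 1 of Lemma 5. So at least $\lfloor(2w+1)/\lambda\rfloor\ge2\Omega+2$ points have origins in $A$. The next step affects at most $\Omega+1$ of them. The circuit therefore stays nonempty, and the claim is preserved.

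A point with origin in $A$ is within $\rho+w+D$ of $u_L$, and within $9\rho+w+D$ of $v_L$. Since $u'$ and $v'$ are minimal, the circuit always has at least $2(K-L)-10\rho-2w-2D$ gates. The run therefore stops within
$$L+18\rho+2w+2D\le2L$$
steps. It touches at most $2\Omega L$ gates. By Lemma 1, the first $\Omega$ gates of $u'$ and the last $\Omega$ gates of $v'$ survive. ∎

**Theorem 17 (Dichotomy).** *Let $\Gamma$ be a finite, inverse-closed gate set with two inequivalent gates.*

1. *If $G(\Gamma)$ is not hyperbolic, then for every $\Omega$ there is a deterministic algorithm of constant radius whose output is equivalent to the input, no larger, and locally optimal for every oracle.*
2. *If $G(\Gamma)$ is hyperbolic, then for all large $\Omega$ and an exact oracle, every algorithm that returns equivalent, locally optimal circuits has radius at least $n/2$ for even $n$.*

*Proof.* Part 2 follows from Lemmas 13 and 14.

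For part 1, take $K$ from Lemma 16. Finite groups are hyperbolic, so $G(\Gamma)$ is infinite and has a minimal circuit $y$ of $4K$ gates. If $n<10K$, return a minimal circuit. Otherwise, cut the input into blocks of between $10K$ and $20K$ gates.

If a block $E$ has $\|E\|\ge2K$, replace it by a minimal circuit. If not, replace it by a minimal circuit for $Ey$, followed by $y^{-1}$. The first factor has between $2K$ and $6K$ gates, so the block does not grow.

The circuit is now a concatenation of minimal factors with at least $2K$ gates each. At each junction, apply Lemma 16 to the $K$ gates on either side. These replacements are disjoint, and each preserves its outer $\Omega$ gates. Every output segment of at most $\Omega$ gates therefore lies in one replacement or is a segment of one factor. In both cases it is minimal, so no oracle can shorten it.

Both stages replace segments of bounded size according to finite tables. The radius is $O(K)$. ∎

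Hyperbolic groups contain no copy of $\mathbb Z^2$ [7, III.Γ.3.10]. Part 1 therefore applies whenever the gates generate one-qubit operations of infinite order, up to phase, on two different qubits.

## 8 Related Work

### 8.1 Local Optimization

*Quantum circuits.* Local optimality was introduced by Arora et al. [1], whose meld procedure follows cascades sequentially. POPQC [2] is the closest work to ours. Its authors note that the number of rounds can be linear, and they observe small values in experiments. Later systems interleave search with greedy rewriting [10] or search regions in parallel [11]. We know of no earlier bound on rounds or radius that is independent of the circuit size.

*Distributed algorithms.* Our notion of radius follows Naor and Stockmeyer [12]. Balliu et al. [13] find locally optimal labelings of bounded-degree graphs in polylogarithmically many rounds. Their graph is fixed, whereas deleting gates creates new adjacencies, and a circuit must also keep its unitary.

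### 8.2 Proof Techniques

*Length-reducing rewriting.* Dahlhaus and Warmuth [5] placed the growing context-sensitive languages in LOGCFL; see also Buntrock and Otto [6]. This gives global parallel algorithms with polynomial work for fixed finite rule sets. The logarithmic bound in Lemma 5 is their kind of argument. We use it to prove that a cascade stops.

*Hyperbolic groups.* It is classical that hyperbolic groups are exactly those in which bounded shortening steps can erase every identity word [7, III.Γ.2.6]. Hume and Mackay [8], and Hughes, Nairne and Spriano [14], characterize non-hyperbolicity through loops of low distortion. The existence of locally optimal identity circuits is thus known. Theorem 17 adds that loops can repair every input within a bounded radius and without increasing its size.

*Exact synthesis.* The invariant for $\Gamma_T$ is the denominator exponent of [3, 4]. Lemma 2 is a parameter count in the style of Shende, Markov and Bullock [15]. Gray-code circuits for diagonal unitaries appear in [16].

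## 9 Discussion and Conclusion

For Clifford+T on at least two qubits, and for $\Gamma_{RZ}$ on logarithmically many, local optimality needs only $\mathrm{poly}(\Omega)$ rounds with any oracle. For finite gate sets, hyperbolicity is the only obstruction to constant radius.

The dichotomy also describes the strength of the guarantee. In a hyperbolic group, an exact oracle with large $\Omega$ gives a constant-factor approximation by (H1), and reaching it requires a global view. In every other case, a local view suffices, but some nonempty identity circuit is locally optimal. There, the reductions that POPQC obtains from long cascades are a benefit beyond its stated guarantee.

Our bounds are asymptotic. The constants are too large for the value $\Omega=200$ used in [2], and we have not implemented the algorithm. The results also do not cover the compacted, layered notion of local optimality in [1]. That case, and the best dependence on $\Omega$, remain open.
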